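# Exact Secrecy Capacity for a Class of Parallel Gaussian Channels with a Deaf Relay and an Arbitrarily Strong Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel Gaussian relay-eavesdropper channel in which the relay does not hear the source. Let $R_0$ be the secrecy rate of Gaussian jamming that leaves the destination undisturbed. Awan, Zaidi and Vandendorpe stated $R_0$ as an upper bound on the secrecy capacity. The statement fails at low power. We prove it above an explicit power threshold, with no ordering between the receivers; the eavesdropper may even be noiseless. For one subchannel, the threshold on the jamming-plus-noise power at the eavesdropper is within a factor of eight of the best possible, and within a factor of two if the eavesdropper is noiseless. We also give a lattice scheme that achieves $R_0$ with a relay-to-destination gain that stays bounded as the eavesdropper's noise vanishes. These results give the exact secrecy capacity above the threshold when the relay-to-destination links are absent or sufficiently strong. This class contains channels of arbitrarily large secrecy capacity on which Gaussian noise forwarding achieves rate zero.

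## I. Introduction

A relay can protect a message that it never receives. In the noise forwarding (NF) scheme of Lai and El Gamal [1], it sends a dummy codeword that the destination removes and the eavesdropper cannot. This permits secret communication even when the eavesdropper has the better channel from the source, in which case the Gaussian wiretap channel alone has no secrecy capacity.

Awan, Zaidi and Vandendorpe [2] extended NF to parallel channels. For a deaf relay, their Theorem 4 states that no code exceeds the rate $R_0$ defined in (2) below, and that NF attains it under a decoding condition. Their converse, which follows Aggarwal et al. [3], replaces the relay's signal by white Gaussian noise. Such noise is the best jammer against a white Gaussian source signal. However, the two signals may be designed together, and the replacement is then unjustified.

Other known converses leave a gap. Tang et al. [4] gave Sato-type and one-sided bounds, and showed the former to be tight for degraded channels. He and Yener [5] obtained a bound for equal noise levels that becomes tight as both powers grow in proportion. On the achievability side, structured jamming can beat Gaussian codebooks by an unbounded amount [6]. Its performance has been studied through degrees of freedom and approximate capacity [7]–[9]. To our knowledge, none of these results gives the exact capacity at finite power when the eavesdropper is the stronger receiver and jamming is useful.

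***Contributions.*** We determine how far the deaf-relay results of [2] can be improved in a large range of parameters.

For the lower bound, we show that lattice jamming achieves the Gaussian jamming rate with no loss, under a condition on the relay-to-destination (R-D) links. Unlike the NF condition, it can be met against a noiseless eavesdropper.

For the upper bound, we prove an extremal inequality, valid in every dimension, which shows that no code exceeds $R_0$ above a power threshold. For one subchannel the threshold is $v\ge4(1+1/p)$. Here $p$ is the source power and $v$ is the jamming-plus-noise power at the eavesdropper, both relative to the destination's noise.

The threshold cannot be removed. If the R-D link is absent or strong enough, time sharing exceeds $R_0$ when $v<1+1/(2p)$. For a noiseless eavesdropper it does so when $v\le2(1+1/p)$.

Section II contains the model, the bounds and the capacity results. Section III treats low powers, Section IV gives numerical examples, and Section V concludes.

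***Notations.*** Logarithms are natural, $\mathcal C(x)=\frac12\log(1+x)$, and $[x]^+=\max\{x,0\}$. For a scalar random variable, $\|F\|^2=\mathbb E F^2$. For a random vector $G$ and a positive vector $r$, $D(G\|r)$ is the relative entropy of $G$ with respect to $\mathcal N(0,\operatorname{diag}r)$. A scalar added to a vector is added to each entry.

## II. Gaussian Channel with a Deaf Relay

### A. Channel Model

On subchannel $l=1,\dots,L$ at time $i$, the destination and the eavesdropper receive

$$
\begin{aligned}
Y_{l,i}&=X_{1l,i}+\sqrt{\rho_{1l}}\,X_{2l,i}+Z_{l,i},\\
Y_{2l,i}&=X_{1l,i}+\sqrt{\rho_{2l}}\,X_{2l,i}+Z_{2l,i}.
\end{aligned}\tag{1}
$$

The noises are independent zero-mean Gaussian variables with variances $\sigma_l^2>0$ and $\sigma_{2l}^2\ge0$. We assume $\rho_{1l}\ge0$ and $\rho_{2l}>0$.

**Definition 1.** The source maps a uniform message $W$ stochastically to $X_1^n$. The relay draws $X_2^n$ from any distribution, independently of $(W,X_1^n)$. The inputs satisfy $\frac1n\sum_{l,i}\mathbb E X_{kl,i}^2\le P_k$, with $P_k>0$, for $k=1,2$. The secrecy capacity $C_s$ is the supremum of the rates at which the error probability and $\frac1nI(W;Y_2^n)$ can both tend to zero.

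An *allocation* is a family $P_{kl}\ge0$ with $\sum_lP_{kl}\le P_k$. Put

$$
V_l=\sigma_{2l}^2+\rho_{2l}P_{2l},\qquad p_l=P_{1l}/\sigma_l^2,\qquad v_l=V_l/\sigma_l^2 .
$$

The rate in [2, Theorem 4] is

$$
R_0=\max_{\text{allocations}}\ \sum_{l=1}^L\big[\mathcal C(p_l)-\mathcal C(p_l/v_l)\big].\tag{2}
$$

If $v_l=0$, the summand is read as $0$ for $p_l=0$ and as $-\infty$ otherwise. The sum is then upper semicontinuous, so the maximum is attained.

The rate of a given allocation is known to be achievable in two cases. If every $\rho_{1l}$ is zero, the relay simply sends Gaussian noise. If every $\sigma_{2l}^2$ is positive and

$$
\sum_l\mathcal C\Big(\frac{\rho_{1l}P_{2l}}{P_{1l}+\sigma_l^2}\Big)\ge\sum_l\mathcal C\Big(\frac{\rho_{2l}P_{2l}}{\sigma_{2l}^2}\Big),\tag{3}
$$

then NF achieves it [2, Theorem 4, part 2].

### B. Lower Bound on the Perfect Secrecy Rate

The right side of (3) diverges as the eavesdropper's noise vanishes. The following theorem removes this obstacle.

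**Theorem 1.** *Suppose that an allocation has all powers positive and satisfies*

$$
\sum_l\mathcal C\Big(\frac{\rho_{1l}P_{2l}}{P_{1l}+\sigma_l^2}\Big)\ge\sum_l\frac12\log\frac{V_l^2\,(P_{1l}+\sigma_l^2)}{\rho_{2l}P_{2l}\,P_{1l}\,\sigma_l^2}.\tag{4}
$$

*Then $C_s\ge\sum_l[\mathcal C(p_l)-\mathcal C(p_l/v_l)]$.*

*Proof.* See Appendix I. ∎

**Remark 1.** Jamming with the source's own lattice is due to He and Yener [6]. We combine it with Gaussian shaping on lattice cosets [10], [11]. The relay's lattice reaches the eavesdropper shrunk by the factor $\rho_{2l}P_{2l}/V_l$. This deliberate mismatch lets the eavesdropper's own noise count in full towards $V_l$.

### C. Upper Bound on the Perfect Secrecy Rate

The converse rests on the next inequality. The disturbance $U$ in it is arbitrary and need not contain any Gaussian noise.

**Theorem 2.** *Let $(W,X)$, $U$ and $N$ be independent. Suppose that $X,U\in\mathbb R^m$ have zero means and finite second moments $x_j=\mathbb EX_j^2$, $y_j=\mathbb EU_j^2$, and that $N$ is standard Gaussian. Let $p,v$ be positive vectors with*

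$$
\min_jv_j\ge4\Big(1+\frac1{\min_jp_j}\Big).\tag{5}
$$

*Then*

$$
\begin{aligned}
I(W;X+N)-I(W;X+U)\le\sum_j\Big[&\mathcal C(p_j)-\mathcal C\Big(\frac{p_j}{v_j}\Big)
+\frac{x_j-p_j}2\Big(\frac1{p_j+1}-\frac1{p_j+v_j}\Big)\\
&+\frac{y_j-v_j}2\Big(\frac1{v_j}-\frac1{p_j+v_j}\Big)\Big].
\end{aligned}\tag{6}
$$

We first state the tool that handles a disturbance with a large Gaussian component. It is proved in Appendix II.

**Lemma 1.** *Let $X,T,N\in\mathbb R^m$ be independent, with zero means and finite second moments, and let $N$ be standard Gaussian. Suppose that $p_j>0$, $q_j\ge0$ and $p_j(g-1)\ge1$ for all $j$. Then*

$$
D(X+T+\sqrt gN\,\|\,p+q+g)\le D(X+N\,\|\,p+1)+D(T+\sqrt gN\,\|\,q+g).
$$

*Proof of Theorem 2.* Let $G\sim\mathcal N(0,\operatorname{diag}v/4)$ be independent of everything else, and define

$$
A=U/2+G,\qquad Y=X+N,\qquad Y_2=X+U,\qquad Y_3=X+A .
$$

We compare each of $Y$ and $Y_2$ with the auxiliary output $Y_3$. The index $j$ is omitted inside sums.

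*Step 1: $Y_3$ against $Y_2$.* The pair $(X,Y_2)$ determines $U$. Hence

$$
I(W;Y_3)-I(W;Y_2)\le I(W,X;Y_3\mid Y_2)=h(Y_3\mid Y_2)-h(G).
$$

In each coordinate,

$$
Y_3-\frac{p+v/2}{p+v}\,Y_2=\frac{vX-pU}{2(p+v)}+G .
$$

Bound $h(Y_3\mid Y_2)$ by the sum of the entropies of Gaussian variables with the same variances as these residuals. Then bound the logarithm by its tangent at $(x,y)=(p,v)$. This gives

$$
\begin{aligned}
I(W;Y_3)-I(W;Y_2)&\le\sum_j\mathcal C\Big(\frac{v^2x+p^2y}{v(p+v)^2}\Big)\\
&\le\sum_j\Big[\mathcal C\Big(\frac{2p}v\Big)-\mathcal C\Big(\frac pv\Big)+\frac{v^2(x-p)+p^2(y-v)}{2v(p+v)(2p+v)}\Big].
\end{aligned}\tag{7}
$$

*Step 2: $Y$ against $Y_3$.* Put $g=1+1/\min_jp_j$. By (5), every coordinate of $G$ has variance at least $g$. Thus $A$ has the law of $T+\sqrt gN$, where $T$ is $U/2$ plus an independent Gaussian vector with variances $v_j/4-g$.

Since $g\ge1$, the channel from $X$ to $Y_3$ is a degraded version of the channel to $Y$. Therefore $I(X;Y_3\mid W)\le I(X;Y\mid W)$, and

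$$
I(W;Y)-I(W;Y_3)\le I(X;Y)-I(X;Y_3)=h(Y)-h(N)+h(A)-h(Y_3).
$$

Apply the identity

$$
h(F)=\sum_j\Big[\frac12\log(2\pi er_j)+\frac{\mathbb EF_j^2-r_j}{2r_j}\Big]-D(F\|r)\tag{8}
$$

to $Y$, $A$ and $Y_3$, with $r=p+1$, $v/2$ and $p+v/2$, respectively. By Lemma 1 with $q=v/2-g$, the three relative entropies make a nonpositive total contribution. Since $\mathbb EA_j^2-v_j/2=(y_j-v_j)/4$, we get

$$
I(W;Y)-I(W;Y_3)\le\sum_j\Big[\mathcal C(p)-\mathcal C\Big(\frac{2p}v\Big)+\frac{x-p}2\Big(\frac1{p+1}-\frac2{2p+v}\Big)+\frac{p(y-v)}{2v(2p+v)}\Big].\tag{9}
$$

*Step 3.* Add (7) and (9). The result is (6), because

$$
\frac v{(p+v)(2p+v)}-\frac2{2p+v}=-\frac1{p+v},\qquad
\frac{p^2+p(p+v)}{v(p+v)(2p+v)}=\frac1v-\frac1{p+v}.\qquad\blacksquare
$$

**Remark 2.** Step 1 is a Sato-type bound, as in [4], [5], and $Y_3$ is an auxiliary receiver in the spirit of Gohari and Nair [12]. The choice of $Y_3$ has two purposes. It contains Gaussian noise whatever the relay sends. Also, if $U\sim\mathcal N(0,\operatorname{diag}v)$, then $U/2+G$ and $U/2-G$ are independent. In that case $Y_2$ is a degraded version of $Y_3$, and inserting $Y_3$ loses nothing.

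**Theorem 3.** *If an allocation attaining $R_0$ has all $p_l>0$ and satisfies*

$$
\min_lv_l\ge4\Big(1+\frac1{\min_lp_l}\Big),\tag{10}
$$

*then $C_s\le R_0$ for all values of the gains $\rho_{1l}$.*

*Proof.* Consider a sequence of reliable and secure codes of rate $R$, and reveal $X_2^n$ to the destination. This sequence is independent of $(W,X_1^n,Z^n)$, so Fano's inequality and the secrecy requirement give

$$
nR\le I(W;X_1^n+Z^n)-I(W;Y_2^n)+o(n).
$$

Divide both outputs of subchannel $l$ by $\sigma_l$ and subtract all means. Neither mutual information changes. Apply Theorem 2 with $m=nL$, taking $U$ to be the scaled relay signal plus the eavesdropper's noise. On each coordinate of subchannel $l$, use the maximizing values $(p_l,v_l)$.

Let $\mathbf P$ be the maximizing allocation and $f$ the objective in (2). The time-averaged input variances of the code form another allocation $\mathbf P'$. Inequality (6) reads

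$$
R\le f(\mathbf P)+\nabla f(\mathbf P)\cdot(\mathbf P'-\mathbf P)+o(1).
$$

The set of allocations is convex and $f$ is differentiable at its maximizer $\mathbf P$. Hence the gradient term is nonpositive. ∎

### D. Secrecy Capacity in Some Special Cases

**Corollary 1.** *Suppose that a maximizing allocation satisfies the hypothesis of Theorem 3. Then $C_s=R_0$ in each of the following cases:*

1. *all $\rho_{1l}$ are zero;*
2. *all $\sigma_{2l}^2$ are positive and the allocation satisfies (3);*
3. *all $P_{2l}$ are positive and the allocation satisfies (4).*

*Moreover, for any fixed $\sigma_l^2,\sigma_{2l}^2,\rho_{2l}$, the hypothesis of Theorem 3 holds once $\min(P_1,P_2)$ is large enough. For such powers, case 3 applies to all sufficiently large $\rho_{1l}$.*

*Proof.* The three cases combine Theorem 3 with Section II-A and Theorem 1.

For the last claim, let $P=\min(P_1,P_2)\to\infty$. Each summand of (2) is at most

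$$
\min\{\mathcal C(p_l),[\tfrac12\log v_l]^+\}\le\tfrac12\log P+O(1).
$$

The allocation $P_{1l}=P_{2l}=P/L$ gives $R_0\ge\frac L2\log P-O(1)$. Thus every summand tends to infinity at a maximizer, and so do all $p_l$ and $v_l$. This implies (10) and $P_{2l}>0$. Finally, the left side of (4) is unbounded in the $\rho_{1l}$, while the right side does not depend on them. ∎

For one subchannel, the R-D condition can be made independent of the eavesdropper's noise. We drop the index $l$ and evaluate $p$, $v$ and $V$ at full power.

**Corollary 2.** *Let $L=1$ and $\sigma_2^2\ge0$. If*

$$
v\ge4\Big(1+\frac1p\Big)\qquad\text{and}\qquad\rho_1\ge2\rho_2\frac{(1+p)^2}p,
$$

*then*

$$
C_s=\mathcal C\Big(\frac{P_1}{\sigma^2}\Big)-\mathcal C\Big(\frac{P_1}{\sigma_2^2+\rho_2P_2}\Big).
$$

*Proof.* Since $v>1$, full power maximizes (2). Put $Q=\rho_2P_2$ and $d=\sigma^2p/(1+p)$. The assumption on $\rho_1$ gives $\rho_1P_2/(P_1+\sigma^2)\ge2Q/d$.

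If $\sigma_2^2\ge d/2$, then (3) holds. Otherwise $\sigma_2^2<\sigma^2/2\le V/8$, so $V\le8Q/7$. Hence $V^2/(Qd)<2Q/d$, and (4) holds. ∎

## III. The Low-Power Regime

Ordinary time sharing shows that Theorem 3 needs a threshold of this order.

**Theorem 4.** *Let $L=1$, and suppose that either*

- *(a) $v<1+1/(2p)$, or*
- *(b) $\sigma_2^2=0$ and $v\le2(1+1/p)$.*

*Then $C_s>R_0$ for $\rho_1=0$ and for all sufficiently large $\rho_1$.*

*Proof.* Write $f(p,v)=\mathcal C(p)-\mathcal C(p/v)$, so that $R_0=[f(p,v)]^+$. Given finitely many pairs of positive powers, the corresponding rates $f$ are all achievable when $\rho_1=0$ or, by Theorem 1, when $\rho_1$ is large. It suffices to beat $R_0$ by time sharing among such pairs and silence.

If $v\le1$, then $R_0=0$. Sufficiently short and strong bursts raise $v$ above one and give a positive rate. Assume from now on that $v>1$.

In case (a), put $u=1+p$. The second derivative of $2f$ in the direction $(u^2,v^2)$ is

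$$
(u^2+v^2)\Big(\frac{u^2+v^2}{(p+v)^2}-1\Big).
$$

It is positive, since $u^2+v^2-(p+v)^2=1-2p(v-1)>0$. Equal time sharing between the points $(p,v)\pm\epsilon(u^2,v^2)$ preserves the average powers and, for small $\epsilon$, exceeds $R_0$.

In case (b), let both nodes transmit during a fraction $t$ of the time, with their powers divided by $t$. The rate is $t[\mathcal C(p/t)-\mathcal C(p/v)]$. With $z=p/(1+p)$, its derivative at $t=1$ is

$$
\frac12\log\frac{(1+p)e^{-z}}{1+p/v}.
$$

This is negative, because

$$
(1+p)e^{-z}<(1+p)\Big(1-z+\frac{z^2}2\Big)=1+\frac{p^2}{2(1+p)}\le1+\frac pv .
$$

Some $t<1$ therefore exceeds $R_0$. ∎

**Remark 3.** The upper bound in [2, Theorem 4] can fail by an unbounded factor, even when (3) holds. Take $\sigma^2=\sigma_2^2=\rho_2=1$, $\rho_1=2$ and $P_1=P_2=\epsilon<1$. Then $R_0\le\epsilon^2/2$. NF with unit powers during a fraction $\epsilon$ of the time achieves $\frac\epsilon2\log\frac43$.

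## IV. Numerical Results

Let $L=1$, $\sigma^2=\rho_2=P_1=1$ and $\rho_1=P_2=8$. Corollary 2 applies for every $\sigma_2^2\ge0$. The rates below are in bits per channel use.

| $\sigma_2^2$ | Lower bound of [2, Theorem 4] | $C_s$ |
|---|---|---|
| $1$ | 0.424 | 0.424 |
| $1/4$ | 0.417 | 0.417 |
| $1/8$ | 0 | 0.416 |
| $\to0$ | 0 | 0.415 |

For comparison, the upper bound of [5] at $\sigma_2^2=1$ evaluates to $0.461$.

To see why NF collapses, note that at any powers $P_1',P_2'$ satisfying (3) its rate is at most

$$
\mathcal C\Big(\frac{P_1'+\rho_1P_2'}{\sigma^2}\Big)-\mathcal C\Big(\frac{P_1'+\rho_2P_2'}{\sigma_2^2}\Big).
$$

This is nonpositive whenever $\sigma_2^2\le\sigma^2\min(1,\rho_2/\rho_1)$, so power control and time sharing do not help.

The loss can be arbitrarily large. Take $\sigma^2=\rho_2=1$, $P_1=P_2=P\ge8$, $\rho_1=3P$ and $\sigma_2^2=1/(3P)$. NF achieves zero, whereas Corollary 2 gives the capacity exactly, and it exceeds $\mathcal C(P)-\mathcal C(1)$.

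## V. Conclusions

For a deaf relay, the Gaussian jamming rate $R_0$ bounds the secrecy capacity under condition (10), however strong the eavesdropper is. It equals the capacity if, in addition, the R-D links are absent or satisfy (3) or (4). Lattice jamming attains it on channels where noise forwarding provides no secrecy. For one subchannel, the power threshold is determined within a factor of eight, and within a factor of two for a noiseless eavesdropper.

We have not determined the sharp threshold or the capacity below it. For nonzero R-D links that satisfy neither (3) nor (4), our results give only the upper bound.

## Appendix I: Proof of Theorem 1

Let $X$ and $X_2$ be independent Gaussian vectors in $\mathbb R^{nL}$, with independent zero-mean coordinates of variances $P_{1l}$ and $P_{2l}$. Use them as the inputs in (1). On subchannel $l$, define

$$
T=\sqrt{\rho_{2l}}X_2,\qquad U=T+Z_2,\qquad S=\frac{V_l}{\rho_{2l}P_{2l}}\,T,\qquad\Delta=U-S .
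$$

For a full-rank lattice $\Lambda\subset\mathbb R^{nL}$, put

$$
K=(X\bmod\Lambda,\ S\bmod\Lambda).
$$

Given $K$, the two inputs are discrete and still independent. We use $K$ as a public time-sharing variable.

*a) Leakage.* The Gaussian vectors $\Delta$ and $U$ are uncorrelated, hence independent. Given $\Delta$, the vector $S=U-\Delta$ is therefore Gaussian with independent coordinates of variances $V_l$. Since $Y_2=X+S+\Delta$,

$$
\begin{aligned}
I(X;Y_2\mid K)&\le H(X+S\mid\Delta,K)-H(S\mid\Delta,K)\\
&\le H\big(X+S\mid\Delta,(X+S)\bmod\Lambda\big)-H(S\mid\Delta,S\bmod\Lambda).
\end{aligned}
$$

A nondegenerate Gaussian vector $F$ satisfies $H(F\mid F\bmod\Lambda)=h(F)-h(F\bmod\Lambda)$, with all terms finite. Adding the independent vector $X$ cannot decrease entropy on $\mathbb R^{nL}/\Lambda$. So, for every $\Lambda$,

$$
I(X;Y_2\mid K)\le h(X+S\mid\Delta)-h(S\mid\Delta)=n\sum_l\mathcal C(p_l/v_l).\tag{11}
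$$

*b) Decoding.* The errors $E_1=S-\mathbb E[S\mid Y]$ and $E_2=X-\mathbb E[X\mid X+Z]$ are Gaussian, with independent coordinates of respective variances

$$
e_l=\frac{V_l^2}{\rho_{2l}P_{2l}}\cdot\frac{P_{1l}+\sigma_l^2}{P_{1l}+\sigma_l^2+\rho_{1l}P_{2l}},\qquad d_l=\frac{P_{1l}\sigma_l^2}{P_{1l}+\sigma_l^2}.
$$

Condition (4) says that $\prod_le_l\le\prod_ld_l$. Put $h_0=\sum_l\frac12\log(2\pi e\,d_l)$ and fix $\epsilon>0$. For $k=1,2$, there are typical sets $\mathcal B_k$ of volume at most $e^{n(h_0+\epsilon)}$ with $\Pr(E_k\in\mathcal B_k)\to1$.

Siegel's mean value theorem [13] implies the following. In dimension at least two, for any integrable $f\ge0$ and any $\nu>0$, some lattice of covolume $\nu$ satisfies $\sum_{\lambda\ne0}f(\lambda)\le\nu^{-1}\int f$. Choose $\Lambda$ in this way, with

$$
\nu=e^{n(h_0+2\epsilon)},\qquad f(\lambda)=\sum_{k=1}^2\Pr(E_k+\lambda\in\mathcal B_k).
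$$

The sum over nonzero lattice points is then at most $2e^{-n\epsilon}$.

Knowing $K$, the destination looks for the unique point of the coset of $S$ in $\mathbb E[S\mid Y]+\mathcal B_1$. It subtracts the corresponding relay signal, and then finds $X$ in the same way using $\mathcal B_2$. Its estimate satisfies $\Pr(\hat X=X)\to1$.

*c) Rate.* Let $f_X$ be the density of $X$ and $f_\Lambda$ its periodization over $\Lambda$. The conditional mass of $X$ given $K$ is $\pi(X\mid K)=f_X(X)/f_\Lambda(X)$. Integrating over a fundamental cell gives

$$
\Pr\big(f_\Lambda(X)<e^{-n\epsilon}/\nu\big)\le e^{-n\epsilon}.
$$

Also, $f_X(X)\le e^{-h(X)+n\epsilon}$ with probability tending to one. Put $r=\sum_l\mathcal C(p_l)-4\epsilon$, which we may take to be positive. Since $h(X)/n-h_0=\sum_l\mathcal C(p_l)$, the event

$$
\{\hat X=X,\ \pi(X\mid K)\le e^{-nr}\}
$$

has probability tending to one. If $X$ and $Y$ were conditionally independent given $K$, its probability would be at most $e^{-nr}$. Data processing for relative entropy yields

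$$
I(X;Y\mid K)\ge(1-o(1))nr-\log2.\tag{12}
$$

*d) The code.* For a fixed value $k$ of $K$, let the relay draw its input from its conditional law, independently in successive blocks. This creates a memoryless wiretap channel on blocks. By the wiretap coding theorem [14], in its standard form with an input cost, any nonnegative rate below

$$
I(X;Y\mid K=k)-I(X;Y_2\mid K=k)
$$

is achievable per block, with mean source energy arbitrarily close to that of $X$ given $K=k$.

Regard this difference and the two conditional mean energies as an integrable $\mathbb R^3$-valued function of $k$. Its mean is a convex combination of finitely many of its values. Deterministic time sharing among those values therefore suffices, and no common randomness is needed. Any small excess of power is removed by idle slots. Subtracting (11) from (12), and letting $n\to\infty$ and then $\epsilon\to0$, proves the theorem. ∎

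## Appendix II: Proof of Lemma 1

We use the score projection method of Stam and Blachman [15], together with a variance-drop argument of the type in [16].

Let $B_s$ be a standard Brownian motion in $\mathbb R^m$, independent of $(X,T)$. For $F=F_0+B_s$, with $s>0$ and $F_0$ square integrable and independent of $B$, let $\xi_j(F)$ be the $j$-th partial derivative of the log-density of $F$, evaluated at $F$. We use three standard facts.

1. *Score identities.* We have $\mathbb E\xi_j(F)=0$ and $\mathbb E[F_j\xi_j(F)]=-1$. For $t\le s$, $\mathbb E[B_{t,j}\mid F]=-t\,\xi_j(F)$. For $F'$ independent of $F$, $\mathbb E[\xi_j(F)\mid F+F']=\xi_j(F+F')$.
2. *De Bruijn's identity.* $\frac d{ds}h(F_0+B_s)=\frac12\sum_j\|\xi_j(F_0+B_s)\|^2$.
3. *Gaussian maximal correlation* [17]. If $t\le s$ and $\mathbb E\varphi(B_t)=0$, then $\|\mathbb E[\varphi(B_t)\mid B_s]\|^2\le(t/s)\|\varphi(B_t)\|^2$.

Define the zero-mean variables

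$$
\begin{aligned}
\Phi_j(\sigma)&=(p_j+\sigma)\,\xi_j(X+B_\sigma)+(X+B_\sigma)_j,\\
\Psi_j(\tau)&=(q_j+\tau)\,\xi_j(T+B_\tau)+(T+B_\tau)_j,\\
\Theta_j(s)&=(p_j+q_j+s)\,\xi_j(X+T+B_s)+(X+T+B_s)_j .
\end{aligned}
$$

*a) Integral representation.* By (8) and facts 1 and 2,

$$
\frac d{d\sigma}D(X+B_\sigma\|p+\sigma)=-\frac12\sum_j\frac{\|\Phi_j(\sigma)\|^2}{(p_j+\sigma)^2}.
$$

This relative entropy tends to zero as $\sigma\to\infty$, by (8) and $h(X+B_\sigma)\ge h(B_\sigma)$. Hence

$$
D(X+B_1\|p+1)=\frac12\sum_j\int_1^\infty\frac{\|\Phi_j(\sigma)\|^2}{(p_j+\sigma)^2}\,d\sigma.\tag{13}
$$

The other two relative entropies in the lemma have the analogous representations in terms of $\Psi_j$ and $\Theta_j$, with lower limit $g$.

*b) An inequality for one coordinate.* Fix $j$ and omit it. We claim that

$$
\|\Theta(s)\|^2\le\alpha\|\Phi(\sigma)\|^2+\beta\|\Psi(\tau)\|^2\tag{14}
$$

whenever $0<\sigma,\tau\le s$, $\ \alpha,\beta\ge1$ and $\sigma/\alpha+\tau/\beta\le s$.

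Put $F=X+T+B_s$. By fact 1,

$$
\mathbb E[\Phi+\Psi\mid F]=(p+q+\sigma+\tau)\xi_j(F)+F_j+\mathbb E[(B_\sigma+B_\tau-B_s)_j\mid F]=\Theta .
$$

Write $\Phi=\Phi_0+\Phi_1$ with $\Phi_0=\mathbb E[\Phi\mid X]$, and $\Psi=\Psi_0+\Psi_1$ with $\Psi_0=\mathbb E[\Psi\mid T]$. Let a bar denote conditional expectation given $(X,T,B_s)$.

The variables $\Phi_0$, $\Psi_0$ and $\bar\Phi_1+\bar\Psi_1$ are orthogonal: the first two are independent with zero means, and the third has zero mean given $(X,T)$. Jensen's inequality and fact 3, applied conditionally on $(X,T)$, give

$$
\|\Theta\|^2\le\|\Phi_0\|^2+\|\Psi_0\|^2+\Big(\sqrt{\sigma/s}\,\|\Phi_1\|+\sqrt{\tau/s}\,\|\Psi_1\|\Big)^2 .
$$

By Cauchy–Schwarz, the last square is at most $\alpha\|\Phi_1\|^2+\beta\|\Psi_1\|^2$. Since $\|\Phi\|^2=\|\Phi_0\|^2+\|\Phi_1\|^2$, and likewise for $\Psi$, this proves (14).

*c) Integration.* For the same coordinate, put $a=p+1$, $b=q+g$ and $w=p+q+g$. For $t\ge1$, set

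$$
\sigma=1+a(t-1),\qquad\tau=g+b(t-1),\qquad s=g+w(t-1).
$$

Take $\alpha=w/a$ and $\beta=w/b$. Since $g>1$, we have $\alpha,\beta\ge1$ and $\sigma,\tau\le s$. The remaining condition in (14) holds because

$$
ws-a\sigma-b\tau=[p(g-1)-1]+(t-1)[2p(b-1)-1]\ge0 .
$$

Consequently,

$$
\frac{\|\Theta(s)\|^2}{wt^2}\le\frac{\|\Phi(\sigma)\|^2}{at^2}+\frac{\|\Psi(\tau)\|^2}{bt^2}.
$$

We have $p+\sigma=at$, $q+\tau=bt$ and $p+q+s=wt$. The three terms are thus the integrands of (13) and its two analogues after the change of variable to $t$. Integrating over $t\ge1$ and summing over $j$ proves the lemma. ∎
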